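# A constant-versus-logarithmic dichotomy for relative-error testing of hereditary DNF classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pires, Pitassi and Servedio showed that $s$-term DNFs over $\{0,1\}^n$ can be tested with relative error using a number of oracle calls independent of $n$. We study how far this extends to subclasses. Fix $s$ and a class of $s$-term DNF formulas that is closed under renaming variables and deleting terms. We give a combinatorial condition that is necessary and sufficient for the class to have a dimension-free tester at every error $\varepsilon$. When the condition fails, testing at some constant $\varepsilon$ takes $\Omega(\log n)$ calls for infinitely many $n$. For fixed $s$ and $\varepsilon$, $O(\log n)$ calls always suffice.

For every $s\ge2$, the hard side contains read-once, unate and disjoint $s$-term DNFs, as well as decision trees with at most $s$ accepting leaves. For read-once and unate DNFs, with fixed $s\ge3$, fixed $\varepsilon\le1/16$ and large $n$, testers allowed $n^{0.99}$ adaptive queries have sample complexity $\Theta((s/\varepsilon)\log n)$.

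## 1 Introduction

The relative-error model [CDH+25a] adapts property testing to Boolean functions with few satisfying assignments. It measures the distance from the input $f:\{0,1\}^n\to\{0,1\}$ to a function $g$ by
$$\mathrm{reldist}(f,g)=\frac{|f^{-1}(1)\,\triangle\,g^{-1}(1)|}{|f^{-1}(1)|}.$$
A tester may make membership queries to $f$, and it may draw uniform samples from $f^{-1}(1)$.

Two positive results in this model motivate our work. Every permutation-invariant subclass of $k$-juntas is testable with complexity independent of $n$ [CPPS25b]. The class of all $s$-term DNFs, whose members need not be close to juntas, is testable with $\mathrm{poly}(s/\varepsilon)$ oracle calls [CPPS26].

One might expect a common generalization that covers every reasonable subclass of $s$-term DNFs. We show that there is none, already for two terms. Among classes closed under deleting terms, we identify exactly those that remain testable.

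### 1.1 Our Main Results: Relative-Error Testing for Subclasses of DNFs

A *hereditary class of $s$-term DNFs* is the class of functions computed by a set of formulas, each with at most $s$ terms, that is closed under renaming variables and deleting terms. Examples include:

- monotone DNFs;
- *read-once* DNFs, in which no variable occurs twice;
- *unate* DNFs, in which no variable occurs with both signs;
- *disjoint* DNFs, in which no point satisfies two terms;
- decision trees with at most $s$ accepting leaves, viewed as lists of accepting paths.

Roughly, a class is *fragile* if membership in it can depend on a variable whose occurrences are imitated, term by term, by many other variables. Definition 4.2 makes this precise.

**Theorem 1 (Dichotomy).** *Let $\mathcal C$ be a hereditary class of $s$-term DNFs.*

1. *If $\mathcal C$ is not fragile, then for every $\varepsilon>0$ it has a relative-error $\varepsilon$-tester making $O_{\mathcal C,\varepsilon}(1)$ oracle calls.*
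2. *If $\mathcal C$ is fragile, then there are $\varepsilon_0,\kappa>0$ and infinitely many $n$ for which every relative-error $\varepsilon_0$-tester with $m$ samples and $q$ adaptive queries satisfies*
$$(q+1)\,2^{40s^2m}\ge\kappa n .$$

Thus a hereditary class that can be tested at every $\varepsilon$ with $o(\log n)$ samples and $n^{0.99}$ queries can be tested with constantly many of each. The logarithmic lower bound cannot be improved for any subclass.

**Theorem 2 (General upper bound).** *Every set of $s$-term DNFs over $\{0,1\}^n$ has a relative-error $\varepsilon$-tester that uses $O((s/\varepsilon)\log n)+O_{s,\varepsilon}(1)$ samples and $O_{s,\varepsilon}(\log n)$ queries.*

For familiar classes the lower bound holds in all large dimensions, and even the factor $s/\varepsilon$ is necessary.

**Theorem 3 (Hard classes).**

1. *Let $s\ge2$. Read-once, unate and disjoint $s$-term DNFs, and decision trees with at most $s$ accepting leaves, are all fragile. For these classes Theorem 1(2) holds for all sufficiently large $n$.*
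2. *Fix $s\ge3$, $0<\varepsilon\le1/16$ and $0<\gamma<1$, and let $n$ be sufficiently large. Every relative-error $\varepsilon$-tester for read-once $s$-term DNFs, or for unate $s$-term DNFs, that makes at most $n^{1-\gamma}$ queries needs at least $\frac{\gamma s}{128\varepsilon}\log n$ samples.*

Two standard closure properties together put a class on the easy side.

**Corollary 4 (Easy classes).** *Suppose that a hereditary class of $s$-term DNFs is closed under existentially quantifying a variable, and under identifying variables whenever the result is nonzero. Then it is not fragile.*

This covers monotone $s$-term DNFs, and $s$-term DNFs with at most one negated literal per term. Neither closure property suffices alone: unate DNFs have the first and disjoint DNFs have the second.

Our bounds concern oracle calls and not running time. The constant in Theorem 1(1) comes from a compactness argument, so it does not improve the polynomial bound of [CPPS26] for the full class. Some dependence on $\mathcal C$ is unavoidable (Remark 6.3).

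### 1.2 Background and Related Work

**Standard-error testing.** In the standard model, wide terms can be discarded. This reduces DNF testing to implicitly learning a junta [DLM+07]. Bshouty [Bsh20] tests monotone, unate and general $s$-term DNFs with $\tilde O(s/\varepsilon)$ queries each. By our results, unate DNFs behave differently from the other two classes under relative error. Theorem 1 is similar in aim to the characterization of Alon and Shapira [AS08] for dense graphs, though the methods are unrelated.

**Relative-error upper bounds.** Section 1.4 of [CPPS25b] asks whether the theorem on junta subclasses extends to classes that are only approximable by juntas under the uniform distribution. Hereditary DNF classes are of this kind, and Theorem 1 settles which of them have dimension-free testers. For arbitrary subclasses of $s$-term DNFs, the learner of [DDS15] yields a tester with $n^{O(\log(s/\varepsilon))}$ calls by the argument in [CPPS26, Appendix A].

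Our testers use the conjunction tester of [CPPS25a] and the self-correction method of [BLR93]. From [CPPS26] we take the idea of querying points in the subcube spanned by two samples.

**Relative-error lower bounds.** The closest lower bound is that of [CDH+25b]: testing halfspaces requires $\Omega(\log n/\log\log n)$ samples or $n^{0.01}$ non-adaptive queries. Like ours, that proof exploits coordinates on which all samples agree by accident. Our bound is tight, allows $n^{1-\gamma}$ adaptive queries, and uses no-instances that are themselves $s$-term DNFs. The lower bounds of [CPP+25] concern the much larger class of all unate functions.

## 2 Technical Overview

**Hiding a variable.** Let $A$ be a conjunction of $w$ positive literals, and let $B$ be a conjunction of $w$ negative literals on other variables. Compare
$$A\vee B\qquad\text{with}\qquad(A\wedge v)\vee(B\wedge\bar v).\tag{1}$$
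The first formula is read-once and the second is far from unate. The variable $v$ equals $1$ on all samples of the first term and $0$ on all samples of the second. With $t$ samples in total, at least about $2^{-t}w$ variables of $A$, and as many of $B$, show the same pattern by accident. Flipping a large set of suspects falsifies either term whether or not $v$ exists. We turn this into the bound $(q+1)2^{O(t)}=\Omega(w)$.

**What a tester can see.** We record the occurrences of a variable in $k$ terms as a *type* in $\{0,1,*\}^k$. In (1), the type $(1,0)$ is hidden because it is a union of the abundant types $(1,*)$ and $(*,0)$. This turns out to be the only obstruction. With constantly many calls, we obtain oracles for the large prime implicants of $f$. We then measure the differences between their widths, and count the variables of each type that is not a union of abundant types. For a non-fragile class these data determine membership.

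**Why there is a gap.** Fragility gives hard pairs with arbitrarily many imitating variables. However, these pairs could involve vastly more variables in total, which would give a very slowly growing lower bound. We prove a pumping lemma that produces hard pairs in which each imitating type makes up a constant fraction of all the variables.

## 3 Preliminaries

### 3.1 Relative-error testing

We identify a function with its set of satisfying assignments, so $|f|=|f^{-1}(1)|$ and terms are subcubes. A *prime implicant* of $f$ is a maximal subcube contained in $f$. Input functions are nonzero, formulas have at least one term, and no term is contradictory. Logarithms are base two. We assume $\varepsilon\le1/2$, which loses no generality.

Functions that differ only in dummy variables are identified, and $\mathcal C_n$ denotes the members of $\mathcal C$ that depend only on $x_1,\dots,x_n$. An *$\varepsilon$-tester* accepts each $f\in\mathcal C_n$ with probability at least $2/3$. It rejects with probability at least $2/3$ if $\mathrm{reldist}(f,h)\ge\varepsilon$ for all $h\in\mathcal C_n$. Testers may be adaptive and may depend on $\mathcal C$ and $n$.

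We use the conjunction tester of [CPPS25a, Theorem 1, Remark 10 and Algorithm 2]. The last sentence below is immediate from its description, which also appears in [CPPS26, Appendix C].

**Theorem 3.1 ([CPPS25a]).** *Given sample and membership access to a nonempty set $A\subseteq\{0,1\}^n$, the algorithm $\mathsf{ConjTest}(\delta)$ makes $O(1/\delta)$ calls. If $|A\triangle P|>\delta|A|$ for every subcube $P$, it rejects with probability at least $2/3$. It accepts whenever all its queries lie in $A$, and its queries lie in every subcube that contains all its samples.*

We also use *Dickson's lemma* [Dic13]: every subset of $\mathbb N^d$ has finitely many coordinatewise minimal elements.

### 3.2 Terms and subcubes

**Lemma 3.2.** *Let $g$ be a union of at most $s$ subcubes, and let $a\notin g$. There is a set $W$ of at most $s$ coordinates such that no point agreeing with $a$ on $W$ lies in $g$. Consequently, every subcube $T\not\subseteq g$ satisfies $|T\setminus g|\ge2^{-s}|T|$.*

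*Proof.* From each term of $g$, put into $W$ the variable of one literal that $a$ violates. For the second claim, take $a\in T\setminus g$. ∎

The next lemma is the only place where closure under deleting terms is used.

**Lemma 3.3.** *Let $\mathcal C$ be a hereditary class of $s$-term DNFs. Let $g\ne0$ be a union of at most $s$ subcubes, each of size at least $\theta|g|$. If $\mathrm{reldist}(g,h)<8^{-s}\theta$ for some $h\in\mathcal C$, then $g\in\mathcal C$.*

*Proof.* Put $\eta=\mathrm{reldist}(g,h)$. Take a formula for $h$ from the set defining $\mathcal C$, and work over all the variables involved. By Lemma 3.2, each of its terms $T\not\subseteq g$ has $|T|\le2^s\eta|g|$. Deleting these terms leaves a set $h'\subseteq g$ with
$$|g\setminus h'|\le(1+s2^s)\eta|g|\le4^s\eta|g|<2^{-s}\theta|g|.$$
By Lemma 3.2 again, each of the subcubes forming $g$ is contained in $h'$. Hence $g=h'\in\mathcal C$. ∎

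**Lemma 3.4.** *Let $A$ be a nonempty set and $P$ a subcube with $|A\triangle P|\le|A|/100$.*

1. *No other subcube has this property. We write $P=P(A)$.*
2. *The uniform distributions on $A$ and on $A\cap P$ are within total variation distance $1/50$ of the uniform distribution on $P$.*
3. *For every $z$, if $a,a'$ are independent and uniform in $A$, then $A(z\oplus a\oplus a')=P(z)$ with probability at least $0.9$.*

*Proof.* Two distinct subcubes differ on at least half of the larger one, which gives (1). Item (2) is immediate from the sizes of the sets.

For (3), first let $a,a'$ be uniform in $P$. Then $z\oplus a\oplus a'$ is uniform on the translate of $P$ that contains $z$. This translate is either $P$ or disjoint from $P$, so the error probability is at most $|A\triangle P|/|P|\le1/50$. Drawing $a,a'$ from $A$ instead adds at most $2/50$. ∎

## 4 Variable types and fragile classes

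### 4.1 Masked pairs

Let $\varphi=(T_1,\dots,T_k)$ be a formula with $k\le s$. The *type* of a variable $v$ is the string $\tau\in\{0,1,*\}^k$ whose $i$th entry is $1$ if $T_i$ contains $v$, is $0$ if $T_i$ contains $\bar v$, and is $*$ otherwise. Let $\mathbb T_k=\{0,1,*\}^k\setminus\{*^k\}$, and let $\mathrm{supp}(\tau)=\{i:\tau_i\ne*\}$. We write $\tau\preceq\sigma$ if $\sigma$ agrees with $\tau$ on $\mathrm{supp}(\tau)$.

For $\mathcal A\subseteq\mathbb T_k$, the unions of types in $\mathcal A$ form the set
$$\mathrm{cl}(\mathcal A)=\{\sigma\in\mathbb T_k:\text{ for each }i\in\mathrm{supp}(\sigma)\text{, some }\tau\in\mathcal A\text{ has }\tau\preceq\sigma\text{ and }i\in\mathrm{supp}(\tau)\}.$$
The operator $\mathrm{cl}$ is monotone and idempotent, and $\mathcal A\subseteq\mathrm{cl}(\mathcal A)$.

**Lemma 4.1.** *If $\mathrm{cl}(\mathcal A)=\mathrm{cl}(\mathcal A')$, then $\mathrm{cl}(\mathcal A\cap\mathcal A')=\mathrm{cl}(\mathcal A)$.*

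*Proof.* Let $\sigma\in\mathrm{cl}(\mathcal A)$ and $i\in\mathrm{supp}(\sigma)$. Choose a $\preceq$-minimal $\tau\in\mathrm{cl}(\mathcal A)$ subject to $\tau\preceq\sigma$ and $i\in\mathrm{supp}(\tau)$. Some $\tau'\in\mathcal A$ has $\tau'\preceq\tau$ and $i\in\mathrm{supp}(\tau')$. By minimality, $\tau=\tau'\in\mathcal A$. The same argument gives $\tau\in\mathcal A'$. ∎

The *count vector* $c\in\mathbb N^{\mathbb T_k}$ of $\varphi$ records the number of variables of each type. It determines $\varphi$ up to renaming. We write $c\in\mathcal C$ if the *function* computed by $\varphi$ lies in $\mathcal C$. The $\ell_1$-norm $\|c\|$ is the number of variables that $\varphi$ uses.

The *offset* $\mathrm{off}(c)\in\mathbb Z^k$ has $i$th entry $\mathrm{width}(T_i)-\mathrm{width}(T_1)$. It is a linear function of $c$, and it determines the ratios $|T_i|/|T_j|$. The set of *$w$-abundant* types is $\mathrm{Ab}_w(c)=\{\tau:c_\tau\ge w\}$.

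**Definition 4.2.** Let $w$ be a positive integer. Count vectors $c,c'\in\mathbb N^{\mathbb T_k}$ form a *$w$-masked pair* if $\mathrm{off}(c)=\mathrm{off}(c')$ and
$$\{\sigma:c_\sigma\ne c'_\sigma\}\subseteq\mathrm{cl}\big(\mathrm{Ab}_w(\min(c,c'))\big),$$
where the minimum is coordinatewise. A pair *splits* $\mathcal C$ if exactly one of its members is in $\mathcal C$.

The class $\mathcal C$ is *fragile* if there are $k\le s$ and $b\in\mathbb Z^k$ such that, for every $w$, some $w$-masked pair with offset $b$ splits $\mathcal C$.

*Proof of Corollary 4.* Fix $k$. Existentially quantifying a variable removes it from every term, so $\{c:c\in\mathcal C\}$ is closed downwards. Its complement has finitely many minimal elements. Hence there is a $K\ge1$ such that membership depends only on the numbers $\min(c_\tau,K)$.

Suppose $u\in\mathcal C$ and $\sigma\in\mathrm{cl}(\mathrm{Ab}_K(u))$. For each $i\in\mathrm{supp}(\sigma)$, add a new variable of a $K$-abundant type $\tau\preceq\sigma$ with $i\in\mathrm{supp}(\tau)$. By the choice of $K$, this preserves membership. Identifying the new variables produces one variable of type $\sigma$, so $u+e_\sigma\in\mathcal C$.

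Now let $(c,c')$ be $K$-masked with $c\in\mathcal C$. Then $\min(c,c')\in\mathcal C$, and repeating the previous step gives $c'\in\mathcal C$. So no $K$-masked pair splits $\mathcal C$. ∎

### 4.2 Fragile classes have small masked pairs

**Lemma 4.3 (Pumping).** *If $\mathcal C$ is fragile, there are an offset $b$ and an integer $C$ with the following property. For arbitrarily large $w$, some $w$-masked pair $(c,c')$ with offset $b$ splits $\mathcal C$ and satisfies*
$$\|c-c'\|\le C\qquad\text{and}\qquad\|c\|,\|c'\|\le Cw.$$

*Proof.* Take $k,b$ from Definition 4.2. Let $\Lambda\subseteq\mathbb Z^{\mathbb T_k}$ be the kernel of $\mathrm{off}$. Write $g\sqsubseteq y$ if $g_\tau y_\tau\ge0$ and $|g_\tau|\le|y_\tau|$ for all $\tau$. Let $\mathcal G$ be the set of $\sqsubseteq$-minimal elements of $\Lambda\setminus\{0\}$, known as the Graver basis [Gra75]. It is finite by Dickson's lemma, applied in each orthant. By repeated subtraction, each $y\in\Lambda$ is a sum of elements $g\in\mathcal G$ with $g\sqsubseteq y$.

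Let $G$ be the largest norm in $\mathcal G$. Let $M$ be the largest norm among the finitely many minimal count vectors with offset $b$. Put $C=M+3|\mathcal G|G+G$.

Fix $w\ge G$ and a $w$-masked splitting pair with offset $b$. Decompose its difference as above. The partial sums give a path from one member of the pair to the other, all of whose vectors have offset $b$ and lie coordinatewise between the two members. Consecutive vectors form $w$-masked pairs at distance at most $G$, and one of these pairs splits $\mathcal C$.

Among all $w$-masked splitting pairs with offset $b$ and distance at most $G$, choose $(c,c')$ with $\|c\|$ smallest. Write
$$c=c^0+\sum_{g\in\mathcal G,\ g\ge0}n_g\,g,$$
where $c^0$ is a minimal count vector with offset $b$ and $n_g\in\mathbb N$. Let $u=\max_g n_g$. Then
$$\|c\|,\|c'\|\le M+|\mathcal G|Gu+G.\tag{2}$$
If $u\le3w$, the pair $(c,c')$ is as required.

Otherwise take $g$ with $n_g=u$, and put $w'=u-1-G$. Then $w'\ge u-2w\ge\max(w,u/3)$. Wherever $g$ is nonzero, both $c-g$ and $c'-g$ are at least $w'$. So $(c-g,c'-g)$ is a $w$-masked pair with offset $b$ and distance at most $G$. By minimality it does not split $\mathcal C$.

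Since $(c,c')$ does split $\mathcal C$, so does one of $(c,c-g)$ and $(c',c'-g)$. The members of that pair differ only on types that are $w'$-abundant in both, so the pair is $w'$-masked. Its distance is at most $G$, and by (2) its norms are at most $Cw'$. ∎

### 4.3 Non-fragile classes are determined by sketches

**Definition 4.4.** A vector $\hat c\in\{0,\dots,L\}^{\mathbb T_k}$ is an *$L$-sketch* of $c$ if

- $\hat c_\sigma\ge\min(c_\sigma,L)$ for every $\sigma$, and
- $\hat c_\sigma=c_\sigma$ for every $\sigma\notin\mathrm{cl}(\mathrm{Ab}_L(c))$.

**Lemma 4.5.** *Suppose $\mathcal C$ is not fragile. For every $k\le s$ and $b\in\mathbb Z^k$ there is an $L=L(b)\ge1$ such that no two count vectors with offset $b$ and a common $L$-sketch split $\mathcal C$.*

*Proof.* Suppose that for every $L$ there is a splitting pair $(c^L,d^L)$ with offset $b$ and a common $L$-sketch. Pass to a subsequence on which each coordinate of $c^L$ and of $d^L$ is constant or tends to infinity. Let $\mathcal A$ and $\mathcal A'$ be the sets of types on which $c^L$ and $d^L$, respectively, tend to infinity. Consider only $L$ larger than all the constant coordinates. Then $\mathrm{Ab}_L(c^L)\subseteq\mathcal A$ and $\mathrm{Ab}_L(d^L)\subseteq\mathcal A'$.

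If $\sigma\notin\mathrm{cl}(\mathcal A)$, the common sketch has value $c^L_\sigma<L$ at $\sigma$. Therefore $d^L_\sigma\le c^L_\sigma$, and in particular $\sigma\notin\mathcal A'$. This proves $\mathcal A'\subseteq\mathrm{cl}(\mathcal A)$. By symmetry, $\mathrm{cl}(\mathcal A)=\mathrm{cl}(\mathcal A')$, and $c^L$ agrees with $d^L$ outside this set.

By Lemma 4.1, this set equals $\mathrm{cl}(\mathcal A\cap\mathcal A')$. On $\mathcal A\cap\mathcal A'$, the vector $\min(c^L,d^L)$ tends to infinity. So for every $w$ the pair is eventually $w$-masked, which makes $\mathcal C$ fragile. ∎

## 5 The dichotomy and the general upper bound

This section states three results and derives Theorems 1 and 2 from them. The first is proved in Section 6 and the other two in Section 7.

### 5.1 The three components

**Theorem 5.1.** *For each $s$ and offset $b$ there is an $\varepsilon_0>0$ for which the following holds. Let $(c,c')$ be a $w$-masked pair with offset $b$ that splits a hereditary class $\mathcal C$ of $s$-term DNFs. Let $r=\|c-c'\|$, and suppose $\|c\|,\|c'\|\le n/2$. Then every $\varepsilon_0$-tester for $\mathcal C_n$ with $m$ samples and $q$ queries satisfies*
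$$(q+1)\,2^{40s^2m}\ge\frac{w}{64r^2s^2}.$$

Given $f$ and $\theta>0$, call a set $A\subseteq f$ *good* if $|A|\ge\theta|f|/4$ and $|A\triangle P|\le|A|/100$ for some subcube $P=P(A)$.

**Theorem 5.2.** *The procedure $\mathsf{FindCubes}(s,\varepsilon,\theta)$ makes $O_{s,\varepsilon,\theta}(1)$ calls and returns $O_{s,\varepsilon,\theta}(1)$ candidates. A candidate is a tuple $(A_1,\dots,A_k)$ of subsets of $f$, with $1\le k\le s$. Membership in each $A_i$ can be decided with $O_{s,\varepsilon,\theta}(1)$ queries. For every $f$, both of the following hold with probability at least $0.9$.*

1. *In every candidate, all the sets are good and $\mathrm{reldist}(f,\bigcup_iP(A_i))\le\varepsilon/3$.*
2. *Suppose $f$ is an $s$-term DNF. Let $P_1,\dots,P_k$, with $k\le s$, be prime implicants fixed in advance, such that $|P_i|\ge\theta|f|$ for all $i$ and $\mathrm{reldist}(f,\bigcup_iP_i)\le\varepsilon/10$. Then some candidate has $P(A_i)=P_i$ for all $i$.*

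**Theorem 5.3.** *Let $(A_1,\dots,A_k)$ be a candidate whose sets are good, and let $c$ be the count vector of $(P(A_1),\dots,P(A_k))$. For any $L\ge1$ and $\eta>0$, one can compute $\mathrm{off}(c)$ with $O_{s,\varepsilon,\theta,\eta}(1)$ calls and an $L$-sketch of $c$ with $O_{s,\varepsilon,\theta,\eta,L}(1)$ calls. Each computation fails with probability at most $\eta$. The bounds on the number of calls hold even if the sets are not good.*

### 5.2 Proof of Theorem 1 assuming Theorems 5.1–5.3

Suppose first that $\mathcal C$ is fragile. Apply Theorem 5.1 to the pairs of Lemma 4.3, with $n=2Cw$. This proves item (2), with $\kappa=1/(128C^3s^2)$.

Now suppose that $\mathcal C$ is not fragile. Let $\theta_0=\varepsilon/(10s)$, let $\theta_{j+1}=\theta_j/(4s\cdot8^s)$, and let $\theta=\theta_s$.

> **Algorithm $\mathsf{TestClass}$**
>
> 1. Run $\mathsf{FindCubes}(s,\varepsilon,\theta)$.
> 2. Compute the offset $b$ of each candidate. Discard the candidate if some $|b_i|$ exceeds $\log(8/\theta)$. Otherwise compute an $L(b)$-sketch $\hat c$, with $L(b)$ from Lemma 4.5.
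> 3. Accept if, for some remaining candidate, $\hat c$ is an $L(b)$-sketch of a count vector in $\mathcal C$ with offset $b$. Otherwise reject.

Only finitely many offsets can survive Step 2, so the algorithm makes $O_{\mathcal C,\varepsilon}(1)$ calls. Choose $\eta$ small enough that, with probability at least $0.8$, the conclusions of Theorem 5.2 hold and all computations in Step 2 are correct. Assume this event.

No candidate is discarded, since the subcubes of good sets differ in size by a factor of at most $8/\theta$. By Lemma 4.5, the algorithm accepts exactly when some candidate has $\bigcup_iP(A_i)\in\mathcal C$.

**The no case.** If the algorithm accepts, then by Theorem 5.2(1) some member of $\mathcal C_n$ is within relative distance $\varepsilon/3$ of $f$. So an $\varepsilon$-far function is rejected.

**The yes case.** Let $f\in\mathcal C_n$, and fix in advance at most $s$ prime implicants $P_i$ whose union is $f$. One of the intervals $[\theta_{j+1},\theta_j)$, for $0\le j\le s$, contains none of the numbers $|P_i|/|f|$. Let $g$ be the union of those $P_i$ with $|P_i|\ge\theta_j|f|$. Then
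$$|f\setminus g|\le s\theta_{j+1}|f|\le\varepsilon|f|/10,$$
so by Theorem 5.2(2) some candidate represents $g$. Also $|g|\ge|f|/2$, which gives $\mathrm{reldist}(g,f)\le2s\theta_{j+1}<8^{-s}\theta_j$. Lemma 3.3 shows that $g\in\mathcal C$, and the algorithm accepts. ∎

### 5.3 Proof of Theorem 2 assuming Theorem 5.2

Run $\mathsf{FindCubes}$ with $\theta=\varepsilon/(10s)$, and assume its guarantees hold. Reject if there are no candidates. Otherwise let $N=O_{s,\varepsilon}(1)$ be the number of sets that occur in candidates.

Draw $O(\log(2nN)/\theta)$ fresh samples and determine which of these sets each sample belongs to. This takes $O((s/\varepsilon)\log n)+O_{s,\varepsilon}(1)$ samples and $O_{s,\varepsilon}(\log n)$ queries. By a Chernoff bound, with probability $0.99$ each set $A$ receives at least a large constant times $\log(2nN)$ samples. These samples are independent and uniform in $A$.

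By Lemma 3.4(2), a coordinate fixed in $P(A)$ takes its fixed value with probability at least $0.98$. A free coordinate takes each value with probability at most $0.52$. Thresholding the observed frequencies at $3/4$ therefore recovers every $P(A)$ explicitly, with probability $0.99$.

Accept if, for some candidate, the union $g$ of its subcubes has $\mathrm{reldist}(g,h)\le\varepsilon/3$ for some $h$ in the class. Acceptance implies
$$\mathrm{reldist}(f,h)\le\frac\varepsilon3+\frac\varepsilon3\Big(1+\frac\varepsilon3\Big)<\varepsilon.$$
Conversely, let $f$ be in the class. Cover it by at most $s$ prime implicants and drop those smaller than $\theta|f|$. The remaining union $g$ has $\mathrm{reldist}(f,g)\le\varepsilon/10$, so some candidate represents it. The tester then accepts with $h=f$. ∎

## 6 Hiding variables: the proofs of Theorems 5.1 and 3

### 6.1 Term oracles

We work in a model that gives the algorithm more information than a tester has. For a formula $(T_1,\dots,T_k)$, a *$(t_1,\dots,t_k;Q)$-algorithm* receives $t_i$ independent uniform points of $T_i$ for each $i$, labelled by $i$. It then asks at most $Q$ adaptive questions of the form "is $z\in T_i$?".

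Let $\mathrm{acc}(c)$ be its acceptance probability on a uniformly random formula over $x_1,\dots,x_n$ with count vector $c$.

**Lemma 6.1.** *Suppose $\|c\|\le n/2$ and $\sigma\in\mathrm{cl}(\mathrm{Ab}_w(c))$. Let $t=\sum_{i\in\mathrm{supp}(\sigma)}t_i$. Then*
$$|\mathrm{acc}(c+e_\sigma)-\mathrm{acc}(c)|\le\sqrt{\frac{2^t}{n}}+\frac{2k(Q+1)2^t}{w}.$$

*Proof.* By averaging, we may assume that the algorithm is deterministic. Consider two experiments.

- In experiment 0, draw a random formula $\varphi$ with count vector $c$, and then draw its samples $X$.
- In experiment 1, draw $\varphi$ in the same way and choose a uniform coordinate $v$ that it does not use. Give $v$ type $\sigma$, and draw the samples $X$ from the resulting formula $\varphi+v$. This formula is uniform among those with count vector $c+e_\sigma$.

Say that a coordinate *fits* a type $\tau$ if, for each $i\in\mathrm{supp}(\tau)$, all samples labelled $i$ have value $\tau_i$ there. Let $U$ be the set of coordinates that are unused by $\varphi$ and fit $\sigma$. In experiment 0, $|U|$ is binomial with mean
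$$\lambda=(n-\|c\|)2^{-t}\ge n2^{-t-1}.$$
Adding $v$ halves each term indexed by $\mathrm{supp}(\sigma)$. Hence
$$\Pr\nolimits_1[\varphi,X,v]=\Pr\nolimits_0[\varphi,X]\cdot\frac{\mathbf 1[v\in U]}{\lambda}.\tag{3}$$

**The samples.** Let the *reference run* be the run on $X$ in which questions are answered according to $\varphi$. It depends only on $(\varphi,X)$. By (3), the two distributions of $(\varphi,X)$ have total variation distance
$$\frac12\,\mathbb E_0\left|\frac{|U|}{\lambda}-1\right|\le\frac1{2\sqrt\lambda}\le\sqrt{\frac{2^t}{n}}.$$
It remains to bound the probability, in experiment 1, that the actual run differs from the reference run.

**The questions.** For $i\in\mathrm{supp}(\sigma)$, let $Z_i$ be the set of coordinates $j$ such that the reference run gets the answer yes to some question "is $z\in T_i$?" with $z_j\ne\sigma_i$. If $v$ lies in no $Z_i$, adding it changes no answer, and the two runs coincide. By (3),
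$$\Pr\nolimits_1[v\in Z_i]=\mathbb E_0|Z_i\cap U|\,/\,\lambda.\tag{4}$$

Fix $i$. Choose $\tau\preceq\sigma$ with $i\in\mathrm{supp}(\tau)$ and $c_\tau\ge w$. In experiment 0, condition on $X$ and on the set of variables of each type in $\mathbb T_k\setminus\{\tau\}$. Let $\Omega$ consist of the remaining coordinates that fit $\tau$. Since $\tau\preceq\sigma$, we have $U\subseteq\Omega$.

Every placement of the type-$\tau$ variables inside $\Omega$ gives $X$ the same likelihood, and every other placement gives it likelihood zero. So the set $V$ of these variables is a uniform $c_\tau$-subset of $\Omega$.

Every point of $T_i$ equals $\tau_i=\sigma_i$ on $V$, so $Z_i\cap V=\emptyset$. Given $X$, the set $Z_i$ is determined by the answers, so it is one of at most $2^Q$ fixed sets. A fixed set containing at least $y$ elements of $\Omega$ misses $V$ with probability at most $e^{-yw/n}$. A union bound gives
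$$\mathbb E_0|Z_i\cap U|\le\int_0^\infty\min\{1,\,2^Qe^{-yw/n}\}\,dy\le\frac{(Q+1)n}{w}.$$
Substitute this into (4) and sum over the at most $k$ values of $i$. ∎

**Corollary 6.2.** *Let $(c,c')$ be $w$-masked, with $\|c\|,\|c'\|\le n/2$. Suppose $\sum_{i\in\mathrm{supp}(\sigma)}t_i\le t$ whenever $c_\sigma\ne c'_\sigma$. Then*
$$|\mathrm{acc}(c)-\mathrm{acc}(c')|\le\|c-c'\|\left(\sqrt{\frac{2^t}{n}}+\frac{2k(Q+1)2^t}{w}\right).$$

*Proof.* Move from $\min(c,c')$ to each of $c$ and $c'$ one variable at a time, and apply Lemma 6.1 at each step. ∎

### 6.2 Simulating a tester

Let $f=T_1\vee\dots\vee T_k$ have offset $b$. A query to $f$ can be answered with $k$ questions. To draw a sample from $f$, we use the method of Karp and Luby [KL83] and repeat the following round until it succeeds:

> Choose $i$ with probability proportional to $2^{-b_i}$, and take the next unused sample of $T_i$. Return it if it lies in no $T_j$ with $j<i$.

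A round asks at most $k$ questions and returns each point of $f$ with probability $1/\sum_i|T_i|$. So the output is uniform. The number of rounds is geometric, with mean at most $k$ and second moment at most $2k^2$. Each output uses $|T_i|/|f|$ samples of $T_i$ in expectation.

If the simulation runs out of samples of some term, it rejects. A tester with $q$ queries thus becomes a $(t_1,\dots,t_k;Q)$-algorithm with $Q\le k(q+\sum_it_i)$. The only information about the formula that is built into this algorithm is $b$. The same algorithm therefore serves both members of a masked pair.

*Proof of Theorem 5.1.* Assume $c\in\mathcal C$ and $c'\notin\mathcal C$. Put $\theta=2^{\min_ib_i-\max_ib_i}/s$ and $\varepsilon_0=8^{-s}\theta$. If $f$ has count vector $c'$, each of its terms has size at least $\theta|f|$. By Lemma 3.3, $f$ has relative distance at least $\varepsilon_0$ from $\mathcal C$.

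Simulate the tester with $t_i=20sm$ for all $i$. By Markov's inequality, the simulation runs out of samples with probability at most $1/20$. Hence $\mathrm{acc}(c)-\mathrm{acc}(c')\ge1/3-1/20>1/4$.

Put $t=20s^2m$ and $Y=(Q+1)2^t/w$. Since $w\le n$, Corollary 6.2 gives $1/4\le r(\sqrt Y+2sY)$, so $Y\ge1/(64r^2s)$. The theorem follows because
$$Q+1\le s(q+t)+1\le s(q+1)2^t.\qquad∎$$

**Remark 6.3.** Conjunctions of width at most $K$ form a hereditary class, which is not fragile by Corollary 4. Monotone conjunctions of widths $K$ and $K+1$ form a $K$-masked pair that splits it. By Theorem 5.1, testing this class takes $\Omega(\log K)$ calls when $\varepsilon=1/8$ and $n\ge2K+2$. So the constant in Theorem 1(1) cannot depend on $s$ and $\varepsilon$ alone.

### 6.3 Proof of Theorem 3

**Item 1.** The two formulas in (1) have count vectors $c=w\,e_{(1,*)}+w\,e_{(*,0)}$ and $c'=c+e_{(1,0)}$. These form a $w$-masked pair with offset zero.

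The first formula is read-once, and hence unate. The second function has both an increasing and a decreasing edge in direction $v$. So it has no unate DNF, and no read-once DNF.

On the other hand, the second function has a decision tree with two accepting leaves, and hence a disjoint two-term DNF. The first has density $(2^{w+1}-1)2^{-2w}$, whose binary expansion has $w+1$ ones. The density of a disjoint $s$-term DNF is a sum of at most $s$ powers of two, so its expansion has at most $s$ ones.

For $w\ge s$, the pair therefore splits all four classes, and they are fragile. For the lower bound, apply Theorem 5.1 with $w=\lfloor(n-2)/4\rfloor$.

**Item 2.** Let $p=\lfloor(s-1)/2\rfloor\ge s/4$ and $w=\lfloor n/(4s)\rfloor$. Choose the integer $d\ge2$ with
$$2\varepsilon<p2^{-d}\le4\varepsilon.$$
Let $c$ be the count vector of the read-once formula
$$H\vee\bigvee_{j=1}^p(A_j\vee B_j),$$
where $H$ has $w$ positive literals, each $A_j$ has $w+d$ positive literals, and each $B_j$ has $w+d$ negative literals.

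Obtain $c'$ by identifying, for each $j$, one variable of $A_j$ with one variable of $B_j$. Call the merged variable $v_j$, and call the other variables of the formula *private*. Widths do not change, and every term keeps at least $w$ private variables. So the pair is $w$-masked. Also $\|c-c'\|=3p$, and both norms are at most $n/2$ for large $n$.

For either formula,
$$|H|\le|f|\le(1+2p2^{-d})|H|\le\tfrac32|H|.$$
Each term other than $H$ has size $2^{-d}|H|\le(16\varepsilon/s)|f|$.

*The no-instances are far from unate.* Let $f$ have count vector $c'$, and let $g$ be any unate function. Let $E_j=A_j$ if $g$ is non-increasing in $v_j$, and let $E_j=B_j$ otherwise. For $x\in E_j$, let $x'$ be $x$ with $v_j$ flipped. Then $g(x)\le g(x')$.

All but an $s2^{-w}$ fraction of the points $x\in E_j$ violate a private literal of every other term. For such a point, $f(x)=1$ and $f(x')=0$, so $f$ and $g$ disagree on $x$ or on $x'$. Both points satisfy all the private literals of $E_j$ and of no other term. Hence these pairs are disjoint, also across different $j$. For large $n$,
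$$\mathrm{reldist}(f,g)\ge\tfrac23\,p2^{-d}(1-s2^{-w})\ge\varepsilon.$$

*The instances are indistinguishable.* Suppose a tester uses $m=\lfloor\frac{\gamma s}{128\varepsilon}\log n\rfloor$ samples and at most $n^{1-\gamma}$ queries. Simulate it with $2m$ samples of $H$ and $\lfloor32\varepsilon m/s\rfloor$ samples of each other term.

For any fixed formula, the number of samples needed from a given term is a sum of $m$ independent random variables. Each has variance at most $2s^2$. Its mean is at most $1$ for $H$, and at most $16\varepsilon/s$ for the other terms. By Chebyshev's inequality, the simulation runs out of samples with probability $O_{s,\varepsilon}(1/m)=o(1)$. Hence $\mathrm{acc}(c)-\mathrm{acc}(c')\ge1/3-o(1)$.

Every type on which $c$ and $c'$ differ is supported within one pair $\{A_j,B_j\}$. So Corollary 6.2 applies with $t=64\varepsilon m/s\le(\gamma/2)\log n$ and $Q=O_{s,\varepsilon,\gamma}(n^{1-\gamma})$. It bounds the same difference by
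$$O_{s,\varepsilon,\gamma}\big(n^{-1/4}+n^{-\gamma/2}\big)=o(1),$$
a contradiction. ∎

## 7 Finding and sketching subcubes

Throughout this section, we sample from a set $A\subseteq f$ by drawing from $f$ until we hit $A$. Each such search is abandoned after a large constant number of attempts. When $|A|\ge\theta|f|/4$, the probability that any search is abandoned can be made smaller than any desired constant. We count this event as a failure.

### 7.1 The procedure $\mathsf{FindCubes}$

Let $\delta=\varepsilon/(100s)$, and let $R$ be sufficiently large in terms of $s,\varepsilon,\theta$.

> **Algorithm $\mathsf{FindCubes}$**
>
> 1. Draw samples $a^1,\dots,a^R$ and independent uniform subsets $S_1,\dots,S_R\subseteq[n]$. For a point $y$, let $z^j(y)$ agree with $y$ on $S_j$ and with $a^j$ elsewhere. For $J\subseteq[R]$, define
> $$A_J=\{y\in f:\ z^j(y)\in f\text{ for all }j\in J\}.$$
> 2. Estimate every $|A_J|/|f|$ to within $\theta/4$. Discard $A_J$ if its estimate is below $\theta/2$.
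> 3. Run $\mathsf{ConjTest}(\delta)$ independently $R+5$ times on each remaining set. Discard the set if any run rejects.
> 4. For each tuple $(A_1,\dots,A_k)$ of remaining sets, with $1\le k\le s$, estimate $|f\setminus\bigcup_iA_i|/|f|$ to within $\varepsilon/20$. Return the tuples whose estimate is at most $\varepsilon/5$.

Each step uses fresh samples. Steps 2 and 4 use enough samples that all their estimates are accurate with probability $0.99$. Searches are long enough that none is abandoned, except with probability $0.01$.

*Proof of Theorem 5.2.* Deciding membership in $A_J$ takes at most $R+1$ queries. All the stated complexity bounds follow.

**Item 1.** A set that survives Step 2 has size at least $\theta|f|/4$. By Theorem 3.1, except with probability $2^R3^{-R-5}<0.01$, every set $A$ that survives Step 3 has $|A\triangle P|\le\delta|A|$ for some subcube $P$. So these sets are good. For every tuple in Step 4,
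$$\Big|\bigcup_iA_i\ \triangle\ \bigcup_iP(A_i)\Big|\le s\delta|f|=\frac{\varepsilon|f|}{100}.\tag{5}$$
A returned tuple therefore has
$$\mathrm{reldist}\Big(f,\bigcup_iP(A_i)\Big)\le\frac\varepsilon5+\frac\varepsilon{20}+\frac\varepsilon{100}<\frac\varepsilon3.$$

**Item 2.** Let $P$ be one of the given prime implicants, and let $J=\{j:a^j\in P\}$. If $y\in P$ and $j\in J$, then $z^j(y)\in P$. Hence $P\subseteq A_J$.

Now fix $y\in f\setminus P$, and let $v$ be a variable on which $y$ violates $P$. Since $P$ is prime, there is a point $a\in P$ whose neighbour $a'$ in direction $v$ lies outside $f$. Apply Lemma 3.2 to $f$ and $a'$, and add $v$ to the resulting set $W$. For each $j$, consider the event that

- $a^j\in P$,
- $a^j$ agrees with $a$ on $W\setminus\{v\}$, and
- $S_j\cap W=\{v\}$.

These events are independent across $j$, and each has probability at least $\rho=\theta2^{-2s-1}$. If one occurs, then $j\in J$ and $z^j(y)$ agrees with $a'$ on $W$, so $y\notin A_J$. It follows that $\mathbb E|A_J\setminus P|\le e^{-\rho R}|f|$. By Markov's inequality, except with probability $1/(100s)$,
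$$|A_J\setminus P|\le\frac{100s}{\theta}\,e^{-\rho R}\,|A_J|.$$

The runs of $\mathsf{ConjTest}$ on $A_J$ draw $O(R/\delta)$ samples in total. For large $R$, the displayed bound is at most $\delta|A_J|$, and all these samples lie in $P$ except with probability $1/(100s)$. In that case all the queries lie in $P\subseteq A_J$, and every run accepts. So $A_J$ survives Steps 2 and 3, and $P(A_J)=P$.

Take a union bound over the given prime implicants. By (5), the tuple of their sets has estimate at most $\varepsilon/10+\varepsilon/100+\varepsilon/20<\varepsilon/5$, so it is returned. The failure probabilities in the whole proof sum to less than $0.1$. ∎

### 7.2 Computing offsets and sketches

*Proof of Theorem 5.3.* Write $P_i=P(A_i)$. Each randomized step below can be given an arbitrarily small constant failure probability at constant cost. We choose these probabilities to sum to at most $\eta$.

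**The offset.** Estimate each $|A_i|/|f|$ to within a factor $1\pm0.1$. This determines $|P_1|/|P_i|$ to within a factor smaller than $\sqrt2$. The ratio is $2^{\mathrm{off}(c)_i}$, so it is determined exactly.

**Observed types.** By Lemma 3.4(3) and majority voting, we can decide whether any given point lies in $P_i$. By filtering samples of $A_i$, we can also sample uniformly from $A_i\cap P_i$. Draw $t$ such samples for each $i$.

Define the *observed type* of a coordinate as follows. Its $i$th entry is the common value of the $t$ samples for $i$ if they all agree there, and is $*$ otherwise. A coordinate with true type $\tau$ and observed type $\sigma$ always has $\tau\preceq\sigma$. By Lemma 3.4(2), the two types differ with probability at most $2s(0.52)^t$.

For the analysis, mark $\min(c_\tau,L)$ variables of each type $\tau$ in advance. At most $3^sL$ variables are marked. So a constant $t$ ensures, with the required probability, that every marked variable is observed correctly. Assume this from now on.

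**Counting.** Let $B_\sigma$ be the set of coordinates with observed type $\sigma$. For $i\in\mathrm{supp}(\sigma)$, let
$$N_{\sigma,i}=\min\big(L,\ \text{the number of coordinates in }B_\sigma\text{ that are fixed in }P_i\big).$$
To compute it, split $B_\sigma$ randomly into $\ell$ parts. Flipping a part in a point of $P_i$ takes the point out of $P_i$ exactly when the part contains a fixed coordinate. Count these parts and truncate the count at $L$. Any $N_{\sigma,i}$ specified coordinates land in distinct parts except with probability $L^2/\ell$, so a constant $\ell$ suffices. Output
$$\hat c_\sigma=\min_{i\in\mathrm{supp}(\sigma)}N_{\sigma,i}.$$

**Correctness.** The marked variables of type $\sigma$ lie in $B_\sigma$, and they are fixed in $P_i$ for every $i\in\mathrm{supp}(\sigma)$. Thus $\hat c_\sigma\ge\min(c_\sigma,L)$.

Now let $\sigma\notin\mathrm{cl}(\mathrm{Ab}_L(c))$. There is an $i\in\mathrm{supp}(\sigma)$ such that every $\tau\preceq\sigma$ with $i\in\mathrm{supp}(\tau)$ has $c_\tau<L$. In particular $c_\sigma<L$. Each coordinate of $B_\sigma$ that is fixed in $P_i$ has such a true type $\tau$, so it is marked. It was therefore observed correctly, and its true type is $\sigma$. Hence $N_{\sigma,i}=c_\sigma$ and $\hat c_\sigma=c_\sigma$. So $\hat c$ is an $L$-sketch of $c$. ∎
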